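# A sharp lower bound for Gaussian small ball probabilities at a random centre, with application to adaptive estimation given a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ and $X'$ be independent copies of a centred Gaussian vector in a separable Banach space, and let $\varphi^x(h)=\mathbb P(\|X-x\|\le h)$. We prove that $\mathbb E\ln\varphi^{X'}(\sqrt e\,h)\ge\ln\varphi^0(h)$ for every $h>0$, and that $\sqrt e$ is the best universal constant. We also find the sharp constant for every moment of order $p>-1$. We apply this to the adaptive estimator of the conditional distribution function of Chagny and Roche, whose integrated risk was analysed by assuming $\varphi^{X'}$ comparable to $\varphi^0$. No infinite-dimensional Gaussian covariate satisfies that assumption. If the radius in the penalty is divided by $c>\sqrt e$ and the penalty constant is large, an oracle inequality holds for every centred Gaussian covariate, on a set of curves of probability close to one. If $1\le c<\sqrt e$, the estimator is inconsistent for all centred Gaussian covariates such that $-\ln\varphi^0(h)\sim a\ln^\alpha(1/h)$ with $\alpha>1$. For these covariates we also obtain exact asymptotics for the pointwise minimax risk at a typical curve and for the quantization error.

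**MSC 2020 subject classifications:** Primary 60G15, 62G05; secondary 60E15, 62R10.

**Keywords and phrases:** Adaptive kernel estimator, conditional distribution function, Gaussian measure, quantization, small ball probability.

## 1. Introduction

In functional data analysis the observed individuals are curves, and a basic task is to describe how a real response $Y$ depends on such a curve $X$ (see Ferraty and Vieu [12]). We let $X$ take its values in a separable Banach space $(\mathbb X,\|\cdot\|)$. Continuous semi-norms are covered by passing to the completed quotient space. From independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, one wishes to recover the conditional cumulative distribution function (c.d.f.)
$$F^x(y)=\mathbb P(Y\le y\mid X=x).$$

Kernel estimators of $F^x$ were studied by Ferraty, Laksaci and Vieu [11]. Their variance at bandwidth $h$ is governed by
$$\varphi^x(h)=\mathbb P(\|X-x\|\le h),$$
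which also governs the pointwise lower bounds of Mas [20]. The centred function $\varphi=\varphi^0$ is known for many processes. In prediction, however, the centre is a new curve $X'$, distributed as $X$ and independent of the sample.

Chagny and Roche [5] connect the two situations by assuming that
$$\varphi^{X'}(h)\ge c_\varphi\,\varphi(h)\quad\text{on }\{X'\in B\},\text{ for all }h>0. \tag{1}$$
They then estimate the variance by counting the curves near the origin, select $h$ by a rule of Goldenshluger–Lepski type [13], and prove an oracle inequality for the risk integrated over $B$. They state that (1) holds for Gaussian processes when $B$ is bounded. But the shift inequality used for this involves the Cameron–Martin norm of the centre, and in infinite dimension that norm is almost surely infinite at $X'$. Azaïs and Fort [2] observed that a related small ball assumption forces the dimension to be finite.

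Randomly centred Gaussian balls were investigated by Dereich [7] in Hilbert spaces and by Dereich and Lifshits [9] in Banach spaces. Theorem 2.1 of [9] and the proof of its Corollary 4.4 give
$$\ln\varphi^{X'}(h)\ge(2+o(1))\ln\varphi(h/2)\ \text{ a.s. as }h\to0,\qquad \mathbb E\ln\varphi^{X'}(h)\le\ln\varphi(h/\sqrt2). \tag{2}$$
The first inequality is the best general lower bound that we know of. Its exponent $2$ amounts to replacing $n$ by $\sqrt n$, which changes the order of the rates for smooth processes.

The main goal of this paper is to find the sharp form of (1). We show that, for every centred Gaussian vector, every norm and every radius,
$$\mathbb E\ln\varphi^{X'}(h)\ge\ln\varphi(h/\sqrt e). \tag{3}$$
The exponent in (2) disappears, and the dilation $2$ is lowered to its optimal value. The same constant $\sqrt e$ marks how far the selection rule of [5] must be modified to work for all Gaussian covariates. The proof of (3) is a monotonicity argument along the heat flow, a technique used for instance by Bennett and Bez [4] and, for even functions, by Nakamura and Tsuji [22].

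Section 2 contains the small ball inequalities. Section 3 treats bandwidth selection, Section 4 the pointwise minimax risk at a typical curve, and Section 5 quantization. The proofs are gathered in Section 6.

## 2. Small ball probabilities at a random centre

### 2.1. Assumptions

Throughout, $X$ is a non-zero centred Gaussian vector. It is called infinite-dimensional if no finite-dimensional subspace carries its law.

By the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [6], the map $s\mapsto\ln\varphi(e^s)$ is concave. We denote by $\nu(h)$ its right derivative at $s=\ln h$, and call it the *local dimension* at scale $h$. The function $\nu$ is positive, non-increasing and right-continuous.

Some statements use one of the following conditions, as $h\to0$.

- $H_{X,L}$: $-\ln\varphi(h)\sim a h^{-\alpha}$ for some $a,\alpha>0$.
- $H_{X,M}$: $-\ln\varphi(h)\sim a\ln^\alpha(1/h)$ for some $a>0$ and $\alpha>1$.
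- $H_\nu$: $\nu(h)\to\infty$ and $\nu(2h)/\nu(h)\to1$.

The first two are weaker forms of the assumptions with the same names in [5]. Brownian motion satisfies $H_{X,L}$. A Gaussian vector in a Hilbert space with covariance eigenvalues $e^{-2j}/j$ satisfies $H_{X,M}$. Lemma 1 below shows that $H_{X,M}$ implies $H_\nu$.

For $c\ge1$ we consider a dilated version of (1).

- $H_\varphi(c)$: there are $\eta>0$ and a Borel set $B$ with $\mathbb P(X\in B)>0$ such that $\varphi^x(h)\ge\eta\,\varphi(h/c)$ for all $x\in B$ and $h>0$.

### 2.2. Lower bounds

For a positive random variable $W$, put $M_p(W)=(\mathbb EW^p)^{1/p}$ if $p\ne0$, and $M_0(W)=\exp(\mathbb E\ln W)$. For $p>-1$, put
$$\omega_p=(1+p)^{1/(2p)},\qquad\omega_0=\sqrt e .$$
This is a continuous decreasing function of $p$, with $\omega_1=\sqrt2$.

**Theorem 1.** *For every $h>0$,*
$$M_p\big(\varphi^{X'}(\omega_ph)\big)\ge\varphi(h)\quad\text{if }-1<p\le1,$$
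$$M_p\big(\varphi^{X'}(\omega_ph)\big)\le\varphi(h)\quad\text{if }p\ge1.$$
*Among constants valid for all $X$ and $h$, $\omega_p$ is the smallest possible in the first inequality and the largest possible in the second.*

The case $p=0$ is (3). The case $p=1$ is the identity $\mathbb E\varphi^{X'}(h)=\varphi(h/\sqrt2)$ used in [9], and the limit $p\to\infty$ corresponds to Anderson's inequality [1]. The negative moments control the centres that have few neighbours. They lead to a bound holding at all radii simultaneously.

**Theorem 2.** *Let $c>\sqrt e$. There are $q,C>0$, depending only on $c$, such that for all $\eta\in(0,1]$ and $h_0>0$,*
$$\mathbb P\Big(\exists\,h\in(0,h_0]:\ \varphi^{X'}(h)<\eta\,\varphi(h/c)\Big)\le C\eta^q e^{-q\nu(h_0)}. \tag{4}$$
*In particular $H_\varphi(c)$ holds, since the set*
$$B_\eta=\{x:\ \varphi^x(h)\ge\eta\,\varphi(h/c)\text{ for all }h>0\}$$
*has probability at least $1-C\eta^q$.*

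### 2.3. Optimality in infinite dimension

**Theorem 3.** *Assume either*

*(i) $X$ is infinite-dimensional and $1\le c<\sqrt2$, or*

*(ii) $H_\nu$ holds and $1\le c<\sqrt e$.*

*Then there is $\delta>0$ such that*
$$\mathbb P\Big(\varphi^{X'}(h)\le e^{-\delta\nu(h)}\varphi(h/c)\Big)\to1\quad\text{as }h\to0, \tag{5}$$
*and $H_\varphi(c)$ fails.*

Part (i) follows directly from the identity for $p=1$. It shows that an infinite-dimensional Gaussian vector satisfies (1) only if $B$ is a null set. Part (ii) shows that $\sqrt e$ is the exact threshold for every Gaussian process satisfying $H_{X,M}$, whatever the norm.

## 3. Adaptive estimation

### 3.1. Bandwidth selection

Let $D\subset\mathbb R$ be compact with Lebesgue measure $|D|>0$, and let $\|\cdot\|_D$ be the norm of $L^2(D)$. Fix $\beta\in(0,1]$ and $C_D>0$. The class $\mathcal F_\beta$ consists of the conditional c.d.f.s such that
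$$\|F^x-F^{x'}\|_D\le C_D\|x-x'\|^\beta,\qquad x,x'\in\mathbb X.$$
For a kernel $K$ with $c_K\mathbf 1_{[0,1]}\le K\le C_K\mathbf 1_{[0,1]}$ and $c_K>0$, define
$$\widehat F_h^x(y)=\sum_{i=1}^nW_i\mathbf 1_{\{Y_i\le y\}},\qquad W_i=\frac{K(\|X_i-x\|/h)}{\sum_{j}K(\|X_j-x\|/h)} .$$

If the denominator vanishes, we set $\widehat F_h^x=G_n^x$. This default is any $[0,1]$-valued function which may depend on $x$ and on the data, but not on $h$. The convention in Remark 3 of [5] is $G_n^x=0$.

Fix $c\ge1$ and $C_0\ge16$, and consider the collection
$$\mathcal H_n=\big\{1/k:\ 1\le k\le n,\ \ \varphi(1/(ck))\ge C_0\ln(n)/n\big\}.$$
We assume that $n\ge3$ and that $\mathcal H_n$ is non-empty. With $\widehat\varphi(h)=n^{-1}\sum_i\mathbf 1_{\{\|X_i\|\le h\}}$, put
$$\widehat V(h)=\frac{\kappa\ln n}{n\widehat\varphi(h/c)}\in(0,\infty],\qquad \widehat A(h)=\max_{h'\in\mathcal H_n}\Big(\big\|\widehat F^{X'}_{h'}-\widehat F^{X'}_{h\vee h'}\big\|_D^2-\widehat V(h')\Big)_+ .$$
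Let $\widehat h$ be the largest minimizer of $\widehat A+\widehat V$ over $\mathcal H_n$. For $c=1$ this is the rule of [5].

### 3.2. Theoretical results

Put $\kappa_0=256|D|C_K/c_K$.

**Theorem 4.** *(i) Let $c>\sqrt e$, $\kappa\ge\kappa_0$ and $\eta=\kappa_0/\kappa$. For every $F\in\mathcal F_\beta$,*
$$\mathbb E\Big[\big\|\widehat F_{\widehat h}^{X'}-F^{X'}\big\|_D^2\mathbf 1_{B_\eta}(X')\Big]\le C\min_{h\in\mathcal H_n}\Big\{h^{2\beta}+\frac{\kappa\ln n}{n\varphi(h/c)}\Big\}, \tag{6}$$
$$\mathbb E\big\|\widehat F_{\widehat h}^{X'}-F^{X'}\big\|_D^2\le C\min_{h\in\mathcal H_n}\Big\{h^{2\beta}+\frac{\kappa\ln n}{n\varphi(h/c)}+e^{-q\nu(h)}\Big\}. \tag{7}$$
*Here $q$ and $B_\eta$ are those of Theorem 2, and $C$ depends only on $c$, $C_D$ and $|D|$.*

*(ii) Assume either $H_{X,M}$ and $1\le c<\sqrt e$, or $H_{X,L}$ and $1\le c<\sqrt2$. Let $\kappa=\kappa_n>0$ grow at most like a power of $\ln n$. Then, uniformly over all conditional c.d.f.s $F$,*
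$$\mathbb E\big\|\widehat F_{\widehat h}^{X'}-G_n^{X'}\big\|_D^2\to0 .$$

Inequality (6) is the analogue of Theorem 2 of [5], for every centred Gaussian covariate and every norm. For fixed $\kappa$, (7) gives consistency on the whole space whenever $X$ is infinite-dimensional.

In case (ii), the estimator asymptotically returns its default value. With $G_n=0$, its risk on any set $B$ tends to $\mathbb E[\|F^{X'}\|_D^2\mathbf 1_B(X')]$, so it is inconsistent. Taking as default the marginal empirical c.d.f., or the indicator function given by the nearest neighbour, does not restore consistency over $\mathcal F_\beta$. This applies in particular to the original rule with a Brownian covariate.

Lacour and Massart [16] showed that the Goldenshluger–Lepski method fails in density estimation when the multiplicative constant of the penalty is too small. Here the critical constant multiplies the radius, and no constant $\kappa$ can compensate for it.

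## 4. Minimax risk at a typical curve

The same constants appear when all estimators are allowed. Let
$$R_n(x)=\inf_{\widehat F}\sup_{F\in\mathcal F_\beta}\mathbb E_F\|\widehat F-F^x\|_D^2$$
be the pointwise minimax risk. It is continuous in $x$, because $\sqrt{R_n}$ inherits the Hölder condition. Define $r_n$ by $nr_n^{2\beta}\varphi(r_n)=1$.

**Theorem 5.** *Let $X$ be infinite-dimensional. Then $R_n(0)\sim C_D^2r_n^{2\beta}$ and, for every $\varepsilon>0$,*
$$\mathbb P\Big(2^\beta-\varepsilon\le\frac{R_n(X')}{R_n(0)}\le e^\beta+\varepsilon\Big)\to1 .$$
*Under $H_\nu$, the ratio $R_n(X')/R_n(0)$ tends to $e^\beta$ in probability.*

A typical curve is thus harder than the mean curve, but only by a bounded factor.

Under $H_{X,L}$ or $H_{X,M}$ and for fixed $\kappa$, the right-hand side of (6) is $O(r_n^{2\beta})$. Indeed, Lemma 1 gives $\varphi(2r_n)/\varphi(r_n)\ge2^{\nu(2r_n)}\gg\ln n$, so it suffices to take $h\in\mathcal H_n\cap[2cr_n,4cr_n]$. The same holds for (7) under $H_{X,L}$, and under $H_{X,M}$ with $\alpha>2$.

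TABLE 1. *Summary for centred Gaussian covariates, with fixed $\kappa\ge\kappa_0$ and $G_n=0$.*

| | $H_{X,L}$ | $H_{X,M}$ |
|---|---|---|
| $H_\varphi(c)$ holds and the rule is consistent | $c>\sqrt e$ | $c>\sqrt e$ |
| $H_\varphi(c)$ fails and the rule is inconsistent | $1\le c<\sqrt2$ | $1\le c<\sqrt e$ |
| Asymptotic value of $R_n(X')/R_n(0)$ | within $[2^\beta,e^\beta]$ | $e^\beta$ |

## 5. Impact on functional quantization

For $s>0$, define the optimal and the random quantization errors by
$$e_{n,s}=\inf_{y_1,\dots,y_n\in\mathbb X}\Big(\mathbb E\min_{i\le n}\|X'-y_i\|^s\Big)^{1/s},\qquad d_{n,s}=\Big(\mathbb E\min_{i\le n}\|X'-X_i\|^s\Big)^{1/s}.$$
Let $b_n=\varphi^{-1}(1/n)$. Links between these quantities go back to Dereich et al. [8] and Graf, Luschgy and Pagès [14]. Under a regularity condition on $\varphi$, it is known that $d_{n,s}\le(2+o(1))\varphi^{-1}(n^{-1/2})$ [9, Theorem 5.6]. Exact constants for $e_{n,2}$ are known in Hilbert spaces with regularly varying eigenvalues (Luschgy and Pagès [18]).

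**Corollary 1.** *If $X$ is infinite-dimensional, then $e_{n,s}\le d_{n,s}\le(\sqrt e+o(1))\,b_n$ for every $s>0$. Under $H_\nu$,*
$$e_{n,s}\sim d_{n,s}\sim\sqrt e\,b_n .$$

For real Brownian motion in the supremum norm on $[0,1]$, one has $b_n\sim\pi/\sqrt{8\ln n}$. The upper bound $\pi$ for $\lim\sqrt{\ln n}\,e_{n,s}$, recorded by Dereich and Scheutzow [10], therefore becomes $\pi\sqrt{e/8}<1.84$. Similarly, the limit of $\ln\varphi^{X'}(h)/\ln\varphi(h)$ is placed in $[2,8]$ in [9] and [19]. Theorem 2 places it in $[2,e]$.

## Concluding remarks

- The pointwise results of [5] do not use (1). Theorem 4(ii) does not concern them, nor the penalty recentred at the point of estimation that is proposed there.
- In Theorem 5 the worst $F$ may depend on the curve. We claim no minimax lower bound for the integrated risk, which is a different problem; see Liu [17] for Lipschitz operators under product measures.
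- We do not decide whether $H_\varphi(c)$ holds at $c=\sqrt e$, nor for $\sqrt2\le c<\sqrt e$ under $H_{X,L}$.

## 6. Proofs

### 6.1. Preliminary notation and results

Choose continuous linear forms $f_j$ such that $\|x\|=\sup_j|f_j(x)|$. Let $\varphi_k^x$ be the small ball function of the semi-norm $\max_{j\le k}|f_j|$. Then
$$\varphi_k^x(h)\downarrow\varphi^x(h)\quad\text{for all }x\text{ and }h. \tag{8}$$
The vector $(f_j(X))_{j\le k}$ has the law of $AZ$, where $Z$ has the standard Gaussian law $\gamma$ on some $\mathbb R^m$ and $A$ is injective. Hence $S=\{z:|Az|_\infty\le1\}$ is a symmetric convex body. Moreover $\varphi_k^0(h)=\gamma(hS)$, and $\varphi_k^{X'}(h)$ has the law of $\gamma(Z+hS)$.

We write $|\cdot|$ for the Euclidean norm. By symmetry of $S$,
$$\gamma(v+hS)=e^{-|v|^2/2}\int_{hS}\cosh\langle v,z\rangle\,d\gamma(z)\ge e^{-|v|^2/2}\gamma(hS). \tag{9}$$

**Lemma 1.** *(i) For $0<s\le t$,*
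$$(t/s)^{\nu(t)}\le\varphi(t)/\varphi(s)\le(t/s)^{\nu(s)}. \tag{10}$$

*(ii) If $X$ is infinite-dimensional, then $\varphi(h)=o(h^m)$ for every $m$, and $\nu(h)\to\infty$, as $h\to0$.*

*(iii) Under $H_{X,L}$, $\nu(h)\sim a\alpha h^{-\alpha}$. Under $H_{X,M}$, $\nu(h)\sim a\alpha\ln^{\alpha-1}(1/h)$.*

*(iv) Under $H_\nu$, for fixed $s,t>0$, $\ \ln(\varphi(th)/\varphi(sh))=(\ln(t/s)+o(1))\nu(h)$.*

*Proof.* Part (i) expresses the concavity of $\ln\varphi(e^s)$, and (iv) follows from it.

For (ii), the dimensions $m$ above are unbounded, and $\varphi(h)\le\gamma(hS)=O(h^m)$. If $\nu$ were bounded, (10) would give a polynomial lower bound on $\varphi$.

For (iii), the function $\psi(s)=-\ln\varphi(e^{-s})$ is convex, so
$$\frac{\psi(s)-\psi(s-w)}{w}\le\nu(e^{-s})\le\frac{\psi(s+w)-\psi(s)}{w}.$$
Take $w=\varepsilon$ under $H_{X,L}$ and $w=\varepsilon s$ under $H_{X,M}$. Let $s\to\infty$, then $\varepsilon\to0$. □

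The next lemma combines two classical bounds for shifted balls (see Kuelbs, Li and Linde [15]).

**Lemma 2.** *For all $x\in\mathbb X$ and $h,r,\sigma>0$,*
$$\varphi^{\sigma x}(r+\sigma h)\ge\varphi(r)\Big(\frac{\varphi^x(h)}{\varphi(h)}\Big)^{\sigma^2}.$$

*Proof.* By (8), it suffices to treat $\varphi_k$. Let $y=(f_j(x))_{j\le k}$ and $E=\{z:|Az-y|_\infty\le h\}$. We may assume that this closed convex set is non-empty. Let $v$ be its point of least Euclidean norm.

For $z\in E$ we have $|z|^2\ge|v|^2+|z-v|^2$. Anderson's inequality [1] states that translating a symmetric convex set cannot increase its centred Gaussian measure. Applying it to the law of $AZ$ gives
$$\varphi_k^x(h)=\gamma(E)\le e^{-|v|^2/2}\gamma(E-v)\le e^{-|v|^2/2}\varphi_k^0(h).$$
On the other hand, $\{z:|Az-\sigma y|_\infty\le r+\sigma h\}$ contains $\sigma v+rS$. By (9),
$$\varphi_k^{\sigma x}(r+\sigma h)\ge e^{-\sigma^2|v|^2/2}\varphi_k^0(r).$$
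Combining the two displays proves the lemma. □

### 6.2. Proof of Theorem 1

By (8) and monotone convergence, it suffices to compare $M_p(\gamma(Z+\omega_phS))$ with $\gamma(hS)$.

• **Step 1. The effect of a dilation.** Let $\phi$ be the density of $\gamma$, and define the smooth function
$$L(\tau,x)=\ln\gamma(x+e^\tau S)=m\tau+\ln\int_S\phi(e^\tau z-x)\,dz .$$
For given $(\tau,x)$, let $U$ have density proportional to $\phi(z-x)\mathbf 1_{e^\tau S}(z)$. Put $g=-\nabla_xL$. Differentiation under the integral gives
$$g=x-\mathbb EU,\qquad\nabla_xg=I-\operatorname{Cov}(U),\qquad\partial_\tau L=m-\mathbb E\langle U,U-x\rangle .$$
Since $\mathbb E|U|^2=\operatorname{tr}\operatorname{Cov}(U)+|\mathbb EU|^2$, we obtain
$$\partial_\tau L=\operatorname{div}g+Q,\qquad Q:=\langle x-g,g\rangle . \tag{11}$$

A convolution of log-concave functions is log-concave (Prékopa [23]), so $L$ is concave in $x$. Hence $0\preceq\nabla_xg\preceq I$. By symmetry $g(\tau,0)=0$, so $g=\Sigma x$, where $\Sigma=\int_0^1\nabla_xg(\tau,tx)\,dt$ is symmetric and $0\preceq\Sigma\preceq I$. Therefore
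$$Q=\langle x,(\Sigma-\Sigma^2)x\rangle\ge0. \tag{12}$$
This is the co-coercivity inequality of Baillon and Haddad [3]. We also record that
$$|g|\le|x|,\qquad0\le\operatorname{div}g\le m,\qquad L(\tau,0)-|x|^2/2\le L(\tau,x)\le0, \tag{13}$$
where the lower bound on $L$ is (9).

• **Step 2. Interpolation.** We let the variance of the centre and the radius grow together. For $u\in[0,1]$, put
$$\tau(u)=\ln h+\int_0^u\frac{dv}{2(1+pv)},$$
so that $e^{\tau(1)}=\omega_ph$. Let $\Psi(w)=\int_0^we^{pt}dt$ and
$$\Phi(u)=\mathbb E\,\Psi\big(L(\tau(u),\sqrt u\,Z)\big).$$
By (13), all integrands below are dominated by a polynomial in $|Z|$ times $\exp(\max(-p,0)|Z|^2/2)$. This is integrable because $p>-1$. Thus $\Phi$ is continuous on $[0,1]$, and the following differentiation and integration by parts are justified.

Evaluate all functions at $\tau=\tau(u)$ and $x=\sqrt uZ$. For $0<u<1$, (11) gives
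$$\Phi'(u)=\mathbb E\Big[e^{pL}\Big(\frac{\operatorname{div}g+Q}{2(1+pu)}-\frac{\langle g,x\rangle}{2u}\Big)\Big].$$
We have $\operatorname{div}(e^{pL}g)=e^{pL}(\operatorname{div}g-p|g|^2)$ and $|g|^2=\langle g,x\rangle-Q$. Gaussian integration by parts therefore yields
$$\mathbb E\big[e^{pL}\operatorname{div}g\big]=\mathbb E\Big[e^{pL}\Big(\frac{\langle g,x\rangle}{u}+p|g|^2\Big)\Big]=\mathbb E\Big[e^{pL}\Big(\frac{1+pu}{u}\langle g,x\rangle-pQ\Big)\Big].$$
The terms in $\langle g,x\rangle$ cancel, leaving
$$\Phi'(u)=\frac{1-p}{2(1+pu)}\,\mathbb E\big[e^{pL}Q\big].$$
By (12), $\Phi$ is non-decreasing if $p\le1$ and non-increasing if $p\ge1$. Its endpoint values are
$$\Phi(0)=\Psi(\ln\gamma(hS)),\qquad\Phi(1)=\Psi\big(\ln M_p(\gamma(Z+\omega_phS))\big).$$
As $\Psi$ is increasing, both inequalities follow.

• **Step 3. Sharpness.** Let $X$ be standard normal on $\mathbb R$, and let $c>0$. As $h\to0$, the ratio $\varphi^x(h)/\varphi(h)$ tends to $e^{-x^2/2}$ and stays in $[e^{-x^2/2},1]$. By dominated convergence,
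$$\frac{M_p(\varphi^{X'}(ch))}{\varphi(h)}\to c\,M_p\big(e^{-X^2/2}\big)=\frac{c}{\omega_p}.$$
So $\omega_p$ cannot be improved in either inequality. □

### 6.3. Proof of Theorem 2

Choose $p\in(0,1)$ such that $\omega:=\omega_{-p}<c$, and define $\varepsilon>0$ by $c=\omega e^{2\varepsilon}$. Theorem 1 and Markov's inequality give, for all $t,\theta>0$,
$$\mathbb P\big(\varphi^{X'}(t)<\theta\,\varphi(t/\omega)\big)\le\theta^p. \tag{14}$$

A union bound over a geometric grid of radii would not suffice, because $\nu$ may stay almost constant over arbitrarily many scales. We instead group the radii by their local dimension, and test a bounded number in each group.

Fix an integer $J$ with $\omega e^{-J\varepsilon}\le1-e^{-\varepsilon}$, and fix $h_*\in(0,h_0)$. For integers $k\ge1$, let
$$I_k=\{h\in[h_*,h_0]:\ k-1<\nu(h)\le k\},\qquad\theta_k=\eta\,\omega\,e^{-\varepsilon(k-1)}.$$
Suppose that $I_k$ is non-empty. Then $k\ge\nu(h_0)$, and $t_k=\inf I_k$ satisfies $\nu(t_k)\le k$ by right-continuity. Let $\mathcal E_k$ be the event that
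$$\varphi^{X'}(t)\ge\theta_k\,\varphi(t/\omega)\quad\text{for all }t\in\{t_ke^{j\varepsilon}:0\le j<J\}\cup\{\omega t_k\}.$$
By (14), $\mathbb P(\mathcal E_k^c)\le(J+1)\theta_k^p$.

We claim that on $\mathcal E_k$, for every $h\in I_k$,
$$\varphi^{X'}(h)\ge\theta_k\,\omega^{-1}\varphi(he^{-\varepsilon}/\omega). \tag{15}$$
If $h<t_ke^{J\varepsilon}$, one of the tested radii lies in $[he^{-\varepsilon},h]$, and (15) follows by monotonicity.

Otherwise $h-\omega t_k\ge he^{-\varepsilon}$. Lemma 2 with $\sigma=1$, followed by (10), gives
$$\varphi^{X'}(h)\ge\varphi(he^{-\varepsilon})\frac{\varphi^{X'}(\omega t_k)}{\varphi(\omega t_k)}\ge\varphi(he^{-\varepsilon})\,\theta_k\frac{\varphi(t_k)}{\varphi(\omega t_k)}\ge\theta_k\,\omega^{-k}\varphi(he^{-\varepsilon}).$$
Since $\nu>k-1$ on $(0,h]$, (10) also gives $\varphi(he^{-\varepsilon})\ge\omega^{k-1}\varphi(he^{-\varepsilon}/\omega)$. This proves (15).

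One more application of (10) gives $\varphi(he^{-\varepsilon}/\omega)\ge e^{\varepsilon(k-1)}\varphi(h/c)$. Hence, on $\mathcal E_k$, we have $\varphi^{X'}(h)\ge\eta\,\varphi(h/c)$ throughout $I_k$. The probability that this inequality fails somewhere in $[h_*,h_0]$ is at most
$$(J+1)\sum_{k\ge\nu(h_0)}\theta_k^p\le C\eta^pe^{-p\varepsilon\nu(h_0)},$$
where $C$ depends only on $c$. Letting $h_*\to0$ proves (4) with $q=p\min(1,\varepsilon)$. Letting $h_0\to\infty$ gives the statement about $B_\eta$. □

### 6.4. Proof of Theorem 3

It suffices to find $p,\delta'>0$ such that, for small $h$,
$$\mathbb E\Big[\Big(\frac{\varphi^{X'}(h)}{\varphi(h/c)}\Big)^p\Big]\le e^{-\delta'\nu(h)}. \tag{16}$$
Indeed, Markov's inequality then gives (5) with $\delta=\delta'/(2p)$. Since $\nu(h)\to\infty$, (5) excludes $H_\varphi(c)$.

The vector $X-\sigma X'$ has the law of $\sqrt{1+\sigma^2}\,X$, so
$$\mathbb E\varphi^{\sigma X'}(t)=\varphi\big(t/\sqrt{1+\sigma^2}\big). \tag{17}$$

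In case (i), take $p=1$. By (17) and (10), the left-hand side of (16) is $\varphi(h/\sqrt2)/\varphi(h/c)\le(c/\sqrt2)^{\nu(h)}$.

In case (ii), choose $p>0$ with $\omega_p>c$. Apply Lemma 2 with $\sigma=\sqrt p$ and $r=Th$, where $T>0$ is fixed. Taking expectations and using (17), we get
$$\mathbb E\Big[\Big(\frac{\varphi^{X'}(h)}{\varphi(h)}\Big)^p\Big]\le\frac{\varphi\big((T+\sqrt p)h/\sqrt{1+p}\big)}{\varphi(Th)} .$$
By Lemma 1(iv), the logarithm of the left-hand side of (16) is at most
$$\Big(p\ln\frac{c}{\omega_p}+\ln\Big(1+\frac{\sqrt p}{T}\Big)+o(1)\Big)\nu(h).$$
For $T$ large enough, the sum of the first two terms in the bracket is negative. □

### 6.5. Proof of Theorem 4

#### 6.5.1. Proof of (i)

Condition on $X'=x$. Put $\rho=C_K/c_K$ and
$$v(h)=\frac{16\rho|D|\ln n}{n\varphi^x(h)},\qquad V(h)=\frac{\kappa\ln n}{n\varphi(h/c)} .$$
We use Chernoff's bounds: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.

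• **Step 1. Fixed bandwidth.** We show that, with probability at least $1-2n^{-2}$,
$$\|\widehat F_h^x-F^x\|_D\le C_Dh^\beta+\sqrt{v(h)}. \tag{18}$$
If $n\varphi^x(h)<16\ln n$, this is trivial because $v(h)\ge|D|$. Otherwise, the number $N$ of sample curves within distance $h$ of $x$ is at least $n\varphi^x(h)/2$, except with probability $n^{-2}$. In that case $\sum_iW_i^2\le\rho/N$, and
$$\|\widehat F_h^x-F^x\|_D\le C_Dh^\beta+\|\xi\|_D,\qquad\xi=\sum_iW_i\big(\mathbf 1_{\{Y_i\le\cdot\}}-F^{X_i}\big).$$
Given the covariates, $\mathbb E\|\xi\|_D^2\le\rho|D|/(4N)$. Changing $Y_i$ changes $\|\xi\|_D$ by at most $W_i|D|^{1/2}$. By the bounded differences inequality [21], $\|\xi\|_D$ exceeds its mean by $t$ with probability at most $\exp(-2Nt^2/(\rho|D|))$. Hence
$$\|\xi\|_D\le\tfrac32\big(\rho|D|\ln n/N\big)^{1/2}\le\sqrt{v(h)},$$
except with probability $n^{-2}$. This proves (18).

• **Step 2. Selected bandwidth.** Let $\Lambda$ be the event that, for all $h\in\mathcal H_n$, (18) holds and $\widehat\varphi(h/c)/\varphi(h/c)\in[1/2,2]$. Then $\mathbb P(\Lambda^c)\le4/n$.

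Fix $h\in\mathcal H_n$ and suppose that
$$\varphi^x(h')\ge\eta\,\varphi(h'/c)\quad\text{for all }h'\le h. \tag{19}$$
On $\Lambda$, for $h'\le h$ in $\mathcal H_n$, the choice of $\eta$ gives $8v(h')\le V(h')/2\le\widehat V(h')$. Also, (18) gives
$$\|\widehat F_{h'}^x-\widehat F_h^x\|_D^2\le8C_D^2h^{2\beta}+8v(h').$$
Therefore $\widehat A(h)\le8C_D^2h^{2\beta}$.

By the definitions of $\widehat A$ and $\widehat h$,
$$\|\widehat F_{\widehat h}^x-\widehat F_h^x\|_D^2\le\widehat A(h\vee\widehat h)+\widehat V(h\wedge\widehat h)\le2\widehat A(h)+2\widehat V(h).$$
Combining this with (18) and $\widehat V(h)\le2V(h)$, we obtain on $\Lambda$
$$\|\widehat F_{\widehat h}^x-F^x\|_D^2\le36C_D^2h^{2\beta}+9V(h).$$
The loss never exceeds $|D|$, so $\Lambda^c$ contributes at most $4|D|/n\le V(h)$ to the risk.

Every $x\in B_\eta$ satisfies (19), which proves (6). By Theorem 2, the set of $x$ violating (19) has probability at most $Ce^{-q\nu(h)}$, which proves (7). □

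#### 6.5.2. Proof of (ii)

We find a bandwidth whose ball is empty although its penalty is small. Choose $b>0$ such that $\kappa_n\le(\ln n)^b$ for large $n$. Let $h_n=1/k_n$ be the smallest reciprocal of an integer such that
$$n\varphi(h_n/c)\ge(\ln n)^{b+2}.$$
Then $h_n\to0$, and $h_n\in\mathcal H_n$ for large $n$ by Lemma 1(ii).

Put $h_n'=1/(k_n+1)$. We have $-\ln\varphi(h_n'/c)\ge(1-o(1))\ln n$. By Lemma 1(iii), $\nu(h_n)$ is therefore at least a positive power of $\ln n$, and $\nu(h_n'/c)=O(\nu(h_n))$. Using (10),
$$\ln\big(n\varphi(h_n/c)\big)\le(b+2)\ln\ln n+\nu(h_n'/c)/k_n=o(\nu(h_n)).$$
Theorem 3 now shows that $n\varphi^{X'}(h_n)\to0$ in probability.

Consequently, with probability tending to one, no $X_i$ lies within distance $h_n$ of $X'$. By Chernoff's bound, we also have $\widehat V(h_n)\le2/\ln n$ with probability tending to one. Neither event involves the responses.

On their intersection, $\widehat F_{h'}^{X'}=G_n^{X'}$ for all $h'\le h_n$, so $\widehat A(h_n)=0$. The definition of $\widehat h$ then gives $\widehat A(\widehat h)\le\widehat V(h_n)$. If $\widehat h\le h_n$, the estimator equals $G_n^{X'}$. If $\widehat h>h_n$, then
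$$\|\widehat F_{\widehat h}^{X'}-G_n^{X'}\|_D^2\le\widehat A(\widehat h)+\widehat V(h_n)\le4/\ln n .$$
Since the squared distance is always at most $|D|$, the result follows. □

### 6.6. Proof of Theorem 5

Fix $x$ and $h$ with $C_D|D|^{-1/2}h^\beta\le1/4$, and put $\mu=nh^{2\beta}\varphi^x(h)$. We first show that
$$1-4C_D\sqrt{\mu/|D|}\ \le\ \frac{R_n(x)}{C_D^2h^{2\beta}}\ \le\ 1+\frac{|D|}{C_D^2\,\mu}. \tag{20}$$

For the upper bound, use the uniform kernel, and let $N$ be the number of sample curves in the ball. Given the covariates, the risk is at most $C_D^2h^{2\beta}+|D|/(N+1)$. Moreover $\mathbb E[1/(N+1)]\le1/(n\varphi^x(h))$.

For the lower bound, we use two hypotheses (see Tsybakov [24]). Let $Y$ take one value to the left of $D$ and one to its right. Given $X=z$, let the left value have probability $1/2\pm w(z)$, where
$$w(z)=C_D|D|^{-1/2}\big(h^\beta-\|z-x\|^\beta\big)_+ .$$
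Both conditional c.d.f.s $F_\pm$ belong to $\mathcal F_\beta$, and $\|F_+^x-F_-^x\|_D=2C_Dh^\beta$.

The Kullback divergence between the two Bernoulli laws is at most $4w^2/(1/4-w^2)\le32w^2$. By Pinsker's inequality, the total variation distance between the sample laws $\mathbb P_\pm$ is at most $4C_D\sqrt{\mu/|D|}$. For any $f\in L^2(D)$,
$$\tfrac12\|f-F_+^x\|_D^2+\tfrac12\|f-F_-^x\|_D^2\ge C_D^2h^{2\beta}.$$
Taking $f=\widehat F$ and integrating against $\min(d\mathbb P_+,d\mathbb P_-)$ completes the proof of (20).

Now take $h=tr_n$, so that $\mu=t^{2\beta}\varphi^x(tr_n)/\varphi(r_n)$. Note that $r_n\to0$.

- At $x=0$, Lemma 1 gives $\mu\to\infty$ if $t>1$, and $\mu\to0$ if $t<1$.
- At $x=X'$ with $t>\sqrt e$, apply Theorem 2 with $\eta=1$ and $c\in(\sqrt e,t)$. With probability tending to one, $\varphi^{X'}(tr_n)\ge\varphi(tr_n/c)$. Hence $\mu\to\infty$ in probability.
- At $x=X'$ with $1\le t<\sqrt2$, or with $1\le t<\sqrt e$ under $H_\nu$, Theorem 3 with $c=t$ gives $\mu\to0$ in probability.

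Inserting these limits in (20) proves the theorem. □

### 6.7. Proof of Corollary 1

• **Upper bound.** Clearly $e_{n,s}\le d_{n,s}$. Let $\Delta_n=\min_i\|X'-X_i\|$, $p\in(0,1)$ and $\omega=\omega_{-p}$. Since $e^{-u}\le u^{-p}$ for $u>0$, Theorem 1 gives
$$\mathbb P(\Delta_n>\omega h)\le\mathbb E\,e^{-n\varphi^{X'}(\omega h)}\le(n\varphi(h))^{-p}.$$
Choose $h_0$ such that $k:=p\nu(h_0)>s$. For $b_n\le h\le h_0$, the last bound is at most $(h/b_n)^{-k}$ by (10). Integrating this tail, and applying the Cauchy–Schwarz inequality on $\{\Delta_n>\omega h_0\}$, we get
$$\mathbb E\Delta_n^s\le\frac{k}{k-s}(\omega b_n)^s+\big(\mathbb E\|X-X'\|^{2s}\big)^{1/2}(n\varphi(h_0))^{-p/2}.$$
The last term is $o(b_n^s)$ by Lemma 1(ii). Let $n\to\infty$, then $h_0\to0$, then $p\to0$.

• **Lower bound under $H_\nu$.** Fix $1<t<c<\sqrt e$, and choose $T$ such that $t(T+2)<cT$. Put $h=tb_n$. By Theorem 3, the set
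$$\mathcal T=\big\{x:\ \varphi^x((T+2)h)\le\varphi((T+2)h/c)\big\}$$
has probability tending to one.

Suppose that the ball of centre $y$ and radius $h$ contains some $x\in\mathcal T$. Lemma 2 with $\sigma=1$ gives
$$\frac{\varphi^y(h)}{\varphi(h)}\le\frac{\varphi^y((T+1)h)}{\varphi(Th)}\le\frac{\varphi^x((T+2)h)}{\varphi(Th)}\le\frac{\varphi((T+2)h/c)}{\varphi(Th)} .$$
Since $n=1/\varphi(h/t)$, Lemma 1(iv) yields, uniformly over such $y$,
$$n\varphi^y(h)\le\exp\Big\{\Big(\ln\frac{t(T+2)}{cT}+o(1)\Big)\nu(h)\Big\}\to0 .$$
Thus any $n$ balls of radius $tb_n$ cover a set of probability $o(1)$, uniformly in their centres. Hence $e_{n,s}\ge(1-o(1))\,tb_n$, and it remains to let $t\uparrow\sqrt e$. □
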